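# How the weights govern the approximability of maximin obnoxious facility location

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider placing k facilities in a convex polygon so as to maximize the smallest of their mutual distances and their weighted distances to n demand points. The number k is part of the input, and all demand weights are at least a fixed ρ > 0. For the rectilinear norm we obtain the approximation ratio (1+4ρ)/(2+4ρ) − ε in time polynomial in the input length, k and 1/ε. When ρ ≤ 1/2, exceeding (1+4ρ)/(2+4ρ) is NP-hard. The method also gives a 3/4-approximation for packing k largest equal axis-parallel squares in a rectilinear polygon with holes, and any better ratio is NP-hard. This closes the gap between the bounds 2/3 and 13/14 of Baur and Fekete.

*Keywords:* Obnoxious facilities; Maximin criterion; Approximation threshold; Square packing

## 1. Introduction

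An obnoxious facility should be far from the population, and also far from other facilities of its kind. The weighted maximin model studied by Tamir [18] ties the two requirements to a single variable. Given a compact polygonal set S in the plane, demand points P = {p₁,…,pₙ}, positive weights w₁,…,wₙ and an integer k ≥ 2, the problem is

max L

s.t.

d(x_j, p_i) ≥ w_i L, i = 1,…,n, j = 1,…,k,

d(x_s, x_t) ≥ L, 1 ≤ s < t ≤ k,

x_j ∈ S, j = 1,…,k.

(We take the weights of all pairs of new facilities to be equal, and normalize them to 1.) The model is *unweighted* if every w_i equals 1.

Because the two requirements are tied, a concession in L does two things. It lets the facilities stand closer together, and it gives each of them room to move, in proportion to the weights. In this note we ask what this room is worth: how does the best polynomial-time approximation ratio depend on the smallest weight?

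### 1.1. Previous and related results

For k = 2 and convex S, Tamir [18] solves the problem exactly, in O(n log³ n) time for the rectilinear norm and O(n log⁴ n) time for the Euclidean norm. The rectilinear bound also holds for general polygonal sets. Katz et al. [13] treat a fixed number of facilities in a rectangle. When k is part of the input, [18] notes that the algorithms of [17] give the ratio 1/2 for the variant in which the clearance from the demand points is prescribed. That guarantee makes no use of the weights.

The closest work is by Baur and Fekete [5]. They pack k equal axis-parallel squares of maximum size in a rectilinear polygon with holes. In the terms above, every point outside the polygon is a demand point of weight 1/2. They give a 2/3-approximation and show that ratios above 13/14 are NP-hard. These are still the bounds quoted in [7], and we know of no later improvement. Benkert et al. [6] obtain the ratio 2/3 for packing discs in a rectangle among unit-disc obstacles.

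A different problem is to fix the distances and maximize the *number* of facilities. It is NP-hard [10,1] and has approximation schemes based on shifting [12,2,19]. Shrinking of the objects has also been used in such schemes [15]. These schemes lose a small fraction of the facilities, whereas we must place all k. The idea of paying for this loss with the room gained by shrinking is due to Baur and Fekete.

### 1.2. Our results

Fix a rational ρ > 0. Suppose that S is convex and that w_i ≥ ρ for all i.

For the rectilinear norm we give a deterministic approximation algorithm with ratio α₁(ρ) − ε, where

α₁(ρ) = (1+4ρ)/(2+4ρ).

It runs in time polynomial in the input length, k and 1/ε (Theorem 3.1). For every ρ ≤ 1/2, any ratio above α₁(ρ) is NP-hard, so this is the exact threshold (Theorem 4.1). For ρ > 1/2 we do not determine the threshold, but we place it between 1 − 1/(4ρ+2) and 1 − 1/(12ρ+3). For the unweighted model it lies between 5/6 and 10/11.

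For the problem of Baur and Fekete we obtain the ratio 3/4 and prove that it is best possible unless P = NP (Theorems 3.2 and 4.2).

The algorithm also applies to the Euclidean norm, where we do not claim optimality. Its ratio is α₂(ρ) − ε, where α₂(ρ) is the root in (1/2, 1) of

α² = 1/4 + 4ρ²(1−α)².

In the unweighted model this is (8−√13)/6 > 0.732. At ρ = 1/2 it is 5/8, which is weaker than the ratio of [6] in their setting.

The main new step is a way to join solutions of adjacent strips. It deletes some facilities and adds others. If the two solutions are drawn independently, with the same marginals near their common border, the expected numbers of deletions and additions are equal. The remaining tools are standard: dynamic programming in a strip [3], its formulation as a flow [14], and sampling from locally consistent distributions, as in linear programs for graphs of bounded treewidth [8]. The hardness proof uses the familiar layout of a planar graph by chains of points [9,10].

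### 1.3. Formal definitions and model presentation

All data are rational. The distance d(x,z) = ‖x−z‖ is given by the norm L_r, with r = 1 or r = 2. We write z = (z(1), z(2)) and e = (1,0). In the plane, L₁ and L_∞ differ by a linear change of coordinates, so results for one hold for the other.

A set is *t-separated* if its distinct points are at distance at least t. It is *separated* if it is 1-separated. For a finite set F, let ν(F) be the largest size of a separated subset of F.

Following [18], let

S(L) = {x ∈ S : d(x,p_i) ≥ w_i L, i = 1,…,n}.

A value L is *feasible* if S(L) contains an L-separated set of k points, and L* is the largest feasible value. An algorithm has ratio γ if it always finds a solution of value at least γL*.

## 2. Spreading a finite set without losing a point

In this section we fix rationals ρ > 0 and α ∈ [1/2, 1), put δ = ρ(1−α), and assume

δ ≤ 1/2 and α^r ≤ 2^(−r) + (2δ)^r. (1)

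These conditions hold for α = α_r(ρ) and for all slightly smaller α.

Let S be a convex polygon and let F ⊂ S consist of N points. We will find an α-separated set of at least ν(F) points of S, each within distance δ of F.

Define the convex set

C = {z : ‖z + 2δe‖ < α}.

If z(1) ≥ 0, then ‖z‖^r + (2δ)^r ≤ ‖z + 2δe‖^r. Hence (1) gives

z ∈ C and z(1) ≥ 0 imply ‖z‖ < 1/2. (2)

### 2.1. The cuts

Put c = ρ + 3, and s_i = i(2c+5) for every integer i. Define the intervals

J_i⁻ = {y : (s_i−c, y) ∈ S}, J_i⁺ = {y : (s_i+c, y) ∈ S},

which may be empty. By convexity, S contains the rectangle

R_i = [s_i−c, s_i+c] × (J_i⁻ ∩ J_i⁺).

The ith cut runs through the middle of R_i, and outside S at all other heights. Its abscissa at height y is

- κ_i(y) = s_i, if y ∈ J_i⁻ ∩ J_i⁺;
- κ_i(y) = s_i − c, if y ∉ J_i⁻;
- κ_i(y) = s_i + c, if y ∈ J_i⁻ ∖ J_i⁺.

In the last two cases (κ_i(y), y) ∉ S. The cuts partition F into the sets

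F_i = {z ∈ F : κ_{i−1}(z(2)) < z(1) ≤ κ_i(z(2))}.

We also use overlapping strips and their overlaps,

T_i = {z ∈ F : s_{i−1}−c−2 ≤ z(1) ≤ s_i+c+2},

O_i = T_i ∩ T_{i+1} = {z ∈ F : |z(1)−s_i| ≤ c+2}.

Let Y_i consist of the points of O_i whose second coordinate is within c of an endpoint of J_i⁻ or J_i⁺. The sets Y_i serve only to deal with the boundary of S. On a first reading they may be taken to be empty.

We open each cut by pushing its two sides apart. Define

θ_i(z) = min{δ, (1−α) d(z, ℝ²∖R_i)},

f_i(z) = z + (θ_{i−1}(z) − θ_i(z)) e.

The rectangles are pairwise disjoint. So f_i moves a point by at most δ, and a point that moves stays in its rectangle. In particular, f_i(S) ⊂ S.

The function θ_{i−1} − θ_i is (1−α)-Lipschitz. (For two points in different rectangles, split the segment between them at a point outside both.) Therefore

d(f_i(x), f_i(z)) ≥ α d(x,z) for all x, z. (3)

### 2.2. Joining the strips

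Call a sequence of separated sets X_i ⊂ T_i *compatible* if X_i ∩ Y_i = X_{i+1} ∩ Y_i for every i. Let

Γ_i = {(u,v) : u ∈ F_i ∩ R_i, v ∈ F_{i+1} ∩ R_i, v − u ∈ C}.

Every pair in Γ_i satisfies u(1) ≤ s_i < v(1), so 0 < d(u,v) < 1/2 by (2). Given a compatible sequence, define

D_i = {u ∈ X_i : (u,v) ∈ Γ_i for some v ∈ X_{i+1}},

A_i = {v ∈ X_i : (u,v) ∈ Γ_i for some u ∈ X_{i+1}},

Z_i = ((X_i ∩ F_i) ∖ D_i) ∪ A_i.

The points of D_i are deleted. The points of A_i, which lie just to the right of the cut, are added. Note that Z_i ⊂ X_i.

A point of D_i or A_i has exactly one partner in X_{i+1}, since two partners would be less than 1 apart. Hence

|Z_i| = |X_i ∩ F_i| − |Γ_i ∩ (X_i × X_{i+1})| + |Γ_i ∩ (X_{i+1} × X_i)|. (4)

We claim that *the union of the sets f_i(Z_i) is α-separated and has Σ|Z_i| points.* Each f_i(Z_i) is α-separated and has |Z_i| points, by (3). So let x ∈ Z_i and z ∈ Z_j, with i < j. We must show that d(f_i(x), f_j(z)) ≥ α. Since δ ≤ 1/2, we may assume that d(x,z) < 2.

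We have x(1) ≤ s_i + c and z(1) > s_{j−1} − c. It follows that j = i+1, that x and z both lie in O_i, and that z ∉ A_{i+1}. Thus z ∈ X_{i+1} ∩ F_{i+1}, and

f_i(x) = x − θ_i(x)e, f_{i+1}(z) = z + θ_i(z)e.

*Case 1: x ∈ Y_i.* By compatibility, x ∈ X_{i+1}. So x has no partner in X_{i+1}, and x ∉ A_i. Hence x ∈ F_i. Now x and z are distinct points of X_{i+1}, and d(x,z) ≥ 1.

If both points lie in R_i, then x(1) ≤ s_i < z(1), and the two moves do not decrease their distance. Otherwise one of them lies outside R_i and stays in place, while the other moves by at most (1−α)d(x,z). In either case the new distance is at least α.

*Case 2: x ∉ Y_i.* The interval I = [x(2)−c, x(2)+c] contains z(2), and it contains no endpoint of J_i⁻ or J_i⁺. So κ_i has a constant value κ on I.

Suppose that κ ≠ s_i. Then x ∉ R_i, so x ∈ F_i and x(1) ≤ κ < z(1). The segment xz lies in S and contains a point (κ,y) with y ∈ I. This contradicts the definition of the cut.

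Hence κ = s_i, and R_i contains [s_i−c, s_i+c] × I. We have x(1) < s_i + 1/2, z(1) > s_i and d(x,z) < 2. So both points are at distance at least c − 5/2 > ρ from the complement of R_i, and θ_i(x) = θ_i(z) = δ. Their new distance is therefore less than α only if z − x ∈ C. Assume that this happens.

If x ∈ F_i, then (x,z) ∈ Γ_i and x was deleted, a contradiction.

If x ∈ A_i, let u ∈ X_{i+1} be its partner. Both x − u and z − x lie in the convex set C, and so does their mean (z−u)/2. Since u(1) ≤ s_i < z(1), statement (2) gives 0 < d(u,z) < 1. This is impossible, because u and z both belong to X_{i+1}. The claim is proved.

### 2.3. Choosing the solutions of the strips

It remains to find a compatible sequence with Σ|Z_i| ≥ ν(F). At most 2N strips T_i are nonempty, and the empty ones impose no conditions.

We use a linear program. Its unknowns are probability distributions μ_i on the separated subsets X of T_i. The objective is

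max Σ_i Σ_{z∈F_i} μ_i(z ∈ X).

For every i, every separated U ⊂ Y_i and every z ∈ O_i, we require

μ_i(X∩Y_i = U) = μ_{i+1}(X∩Y_i = U), (5)

μ_i(X∩Y_i = U, z ∈ X) = μ_{i+1}(X∩Y_i = U, z ∈ X). (6)

Restricting a largest separated subset of F to each strip gives a feasible solution. So the optimum is at least ν(F).

This program has a formulation of polynomial size. Scan T_i in order of the second coordinate, deciding for each point whether to take it. It suffices to remember the chosen points whose height is within 1 of the current one, and there are O(c) of these. Hence the separated subsets of T_i correspond to the source–sink paths of an acyclic network of size N^{O(c)}.

A separated subset of Y_{i−1} or Y_i has O(c²) points. Make one copy of the network for each possible pair of traces of X on these two sets. In each copy delete the decisions that contradict the pair, and connect all copies to a common source and sink. A distribution μ_i gives a unit flow in this network. Conversely, a path decomposition of a unit flow gives a distribution. All the probabilities in the program are sums of arc flows.

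We can therefore compute optimal distributions, with supports of size N^{O(c²)}, by solving a linear program of that size.

Now sample the sets from left to right. Draw the first from its distribution. Given X_i, draw X_{i+1} from μ_{i+1} conditioned on X_{i+1} ∩ Y_i = X_i ∩ Y_i. By (5) this is well defined, and each X_i has distribution μ_i. The resulting sequence is compatible.

Condition on the common trace U on Y_i. Then X_i and X_{i+1} are independent. By (5) and (6), each z ∈ O_i belongs to the two sets with the same probability σ(z). So the two counts of pairs in (4) have the same conditional expectation, namely

Σ_{(u,v)∈Γ_i} σ(u)σ(v).

They cancel, and we obtain

E Σ|Z_i| = Σ E|X_i ∩ F_i| ≥ ν(F).

Finally, |Z_i| depends only on X_i and X_{i+1}. A longest path computation through the supports of the μ_i finds the best compatible sequence among them, so no randomization is needed. We have proved the following.

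**Theorem 2.1.** *Fix ρ and α satisfying (1), where δ = ρ(1−α). Given a convex polygon S and a finite set F ⊂ S, one can compute an α-separated set of at least ν(F) points of S, each within distance δ of F. The algorithm is deterministic, and its running time is a polynomial of degree O(1+ρ²) in the input length.*

## 3. The approximation algorithms

### 3.1. Obnoxious facilities in a convex polygon

Suppose that w_i ≥ ρ for all i. Take α satisfying (1), and let 0 < ε < 1. We describe a test which, for every feasible L, produces a solution of value at least α(1−ε)L.

Put η = ε·min{1/2, ρ} and t = ⌈2/η⌉ + 1. Consider a grid of closed square cells of side ηL/2, so that each cell has diameter at most ηL. List the cells that meet S(L), stopping if kt² of them have been found. A new cell is obtained by finding a point of S(L) outside the listed cells. This is a semialgebraic problem of degree at most two in two variables, and it is solvable in polynomial time [4].

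From each listed cell choose a rational point of S, and let F be the set of chosen points. Put L′ = (1−ε)L. Since η ≤ εw_i, we have F ⊂ S(L′).

If L is feasible, then F contains an L′-separated set of k points. When the list is complete, replace each facility of a solution by the point chosen in its cell, which reduces distances by at most 2ηL. When the listing was stopped, some k of the cells have the same pair of indices modulo t, and these cells are at least L apart.

Apply Theorem 2.1 with L′ as the unit of length. The test succeeds if at least k points are returned. These points lie in S and are αL′-separated. Their distance from p_i is at least

w_i L′ − ρ(1−α)L′ ≥ w_i αL′.

It remains to search for L. Let Δ > 0 be the diameter of S. Placing facilities greedily on a segment of length Δ shows that

Δ / (2k + 2Σw_i) ≤ L* ≤ Δ.

A failure of the test at L proves that L > L*. So polynomially many bisection steps find a successful value L ≥ (1−ε)L*. Taking α close to α_r(ρ) and rescaling ε, we obtain the following result.

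**Theorem 3.1.** *Fix ρ > 0 and r ∈ {1,2}. Suppose that S is a convex polygon and that all weights are at least ρ. Then the maximin k-obnoxious facility problem in the norm L_r can be approximated with ratio α_r(ρ) − ε, deterministically, in time polynomial in the input length, k and 1/ε.*

### 3.2. Packing squares in a polygon with holes

Let Π be a polygon, possibly with holes, with m vertices. We wish to pack k axis-parallel squares of a common side L in Π, with L as large as possible. In the norm L_∞, their centers must be L-separated and at distance at least L/2 from the complement of Π.

Let S(L) now denote the set of admissible centers, and let S be a box containing Π. The test of Section 3.1 applies with ρ = 1/2, since the distance to the complement of Π is 1-Lipschitz. Any triangle in Π supplies a lower bound for the bisection. This gives the ratio 3/4 − ε.

For rectilinear Π we can remove ε and allow k to be written in binary.

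Suppose first that k < 12800m². For a feasible L, take a packing that minimizes the sum of all coordinates. Every square is blocked on its left by an edge of Π or by another square. So its left side has abscissa a + jL, where a is the abscissa of a vertex and 0 ≤ j < k. The same holds for the bottom sides.

Whether such squares form a packing depends only on the order of the numbers a + jL, 0 ≤ j ≤ k, along each axis. This order must change at L*. Hence L* = (a−a′)/j for two vertex coordinates a, a′ and some 1 ≤ j ≤ k.

We try all these values of L. For each, let F be the set of centers of the squares of the above form that fit in Π. Apply Theorem 2.1 with L as the unit, α = 3/4 and δ = 1/8. At L = L* it returns at least k centers of squares of side 3L*/4 that form a packing in Π.

Suppose next that k ≥ 12800m². The axis-parallel lines through the vertices cut Π into fewer than m² cells. Given L, consider each column of width at least 40L and split its intersection with Π into maximal rectangles. Remove these columns. Then do the same for each row of height at least 40L in the remaining part of Π. Fill every rectangle obtained with an array of squares of side 4L/5.

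Consider one such rectangle. Let g ≥ 40L be the width of its column (or the height of its row), and let b be its other dimension. Take any packing of squares of side L. At most (g/L + 2)⌊b/L⌋ of its squares meet the interior of the rectangle, where for a row we count only squares that avoid the removed columns. Our array has at least

⌊5g/(4L)⌋⌊b/L⌋ ≥ (8/7)(g/L + 2)⌊b/L⌋

squares. The squares of the given packing that were not counted lie in the union of the cells with both sides below 40L. By area, there are at most 1600m² ≤ k/8 of them.

So if L is feasible, the arrays hold at least (8/7)(7k/8) = k squares. Bisection finds a successful L ≥ (15/16)L*, and (4/5)(15/16) = 3/4. In this case the output is a list of arrays.

**Theorem 3.2.** *Packing k largest equal axis-parallel squares in a rectilinear polygon with holes has a polynomial-time approximation with ratio 3/4, even if k is written in binary. For arbitrary polygons with holes, the ratio 3/4 − ε can be attained in time polynomial in the input length, k and 1/ε.*

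## 4. Limits of approximation in the rectilinear case

In this section we use the norm L_∞. Fix ρ > 0, let λ = 4⌈2ρ⌉, and put

- h(ρ) = 1 − 1/(4ρ+2) = α₁(ρ), if ρ ≤ 1/2;
- h(ρ) = 1 − 1/(4ρ+λ−1), if ρ > 1/2.

Note that λ = 4 in the first case and λ ≥ 8 in the second. We will construct instances for which it is NP-hard to distinguish L* ≥ 4 from L* ≤ 4h(ρ).

We use two known results. Deciding whether a planar graph G of maximum degree three has an independent set of size k₀ is NP-complete [11]. Such a graph can be drawn in polynomial time in a grid of polynomial size, with its edges following internally disjoint grid paths [16].

### 4.1. The layout

Call the points of 2ℤ² *even*. By rotations we mean quarter turns about the origin. A *hub* centered at the origin and its four *rays* are defined as follows.

- If λ = 4, the hub is the origin. The rays are {(2j,2j) : j ≥ 1} and its rotations. Put ℓ = 0.
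- If λ ≥ 8, the hub consists of the square [−2,2]², the segment from (2,2) to (2,λ−4), and the rotations of this segment. The rays are {(2+2j, λ−4+2j) : j ≥ 1} and its rotations. Put ℓ = λ − 6.

Let M = 100λ. For every grid point (a,b) used by the drawing of G, place a hub centered at

a(M, M+2ℓ) + b(M+2ℓ, −M).

The facing rays of neighboring hubs are then collinear. For each unit segment of the drawing, keep the points common to the two facing rays, and call them a *wire*. From every other ray keep only the first 10λ or 10λ+1 points, and call them a *stub*.

We can lengthen a wire by one point. Up to translation and rotation, replace the five points (0,0), (2,2), …, (8,8) in its middle by

(0,0), (2,1), (4,2), (6,4), (7,6), (8,8).

The wire remains strictly monotone in both coordinates. Consecutive points remain at distance 2, and all other pairs are at distance at least 4.

Let Φ be the union of the hubs, wires and stubs. The *sites* are the points of the wires and stubs, together with the even points of the hubs. Two distinct sites are at distance either 2 or at least 4. Let H be the graph joining the sites at distance 2.

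If λ ≥ 8, the closed neighborhood in H of the hub site (0,2) contains that of (2,2). So the four side midpoints of each central square can be deleted without changing the independence number. After this deletion (and with no deletion if λ = 4), the graph is a subdivision of G with pendant paths attached.

Choose the stub lengths so that each pendant path has an even number of new vertices. Lengthen at most one wire for each edge of G, so that the edge has an even number of subdivision vertices. Each such group of 2j vertices raises the independence number by exactly j. We thus obtain a number k such that H has an independent set of size k if and only if G has one of size k₀.

### 4.2. The demand points

A *block* is an open axis-parallel square of side λ, with integer corners, that is disjoint from Φ. We claim that *every point z ∉ Φ lies in a block.* Only the part of Φ within distance λ of z is relevant.

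Suppose first that z is farther than 10λ from all hub centers. The relevant part of Φ lies in a single wire or stub, say an increasing one. By strict monotonicity, this part misses either the closed upper-left or the closed lower-right quadrant with apex z. Enlarge that quadrant to the smallest open quadrant with an integer apex. No integer point is added, so the enlarged quadrant contains the required block.

Otherwise we may take Φ to be a single hub at the origin with four infinite rays.

Let λ = 4. Either z is even, or there are two even points at distance less than 2 from z that differ in just one coordinate. Two such points cannot both be in Φ. So some even point outside Φ is at distance less than 2 from z, and it is the center of a block.

Let λ ≥ 8. For j ≥ 0, the open half-strips

V_j = (2+2j, ∞) × (−2, λ−2+2j),

V′_j = (4−λ, 4+2j) × (λ−4+2j, ∞)

miss Φ and have width at least λ, so they are unions of blocks. After a rotation we may assume that z(1) ≥ 2 and z(2) > −2. Choose j with 2+2j ≤ z(1) < 4+2j.

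- If z(2) > λ−4+2j, then z ∈ V′_j.
- If z(2) ≤ λ−4+2j and z(1) > 2+2j, then z ∈ V_j.
- In the remaining case z(1) = 2+2j. Since z ∉ Φ, we have j ≥ 1 and z(2) < λ−4+2j. So z ∈ V_{j−1}.

This proves the claim.

Let S be a square of polynomial size containing Φ. For each block that comes within distance 1 of S, take the concentric closed square of side λ − 8ρ ≥ 0. Place demand points on a grid of mesh at most 4ρ in this square, including its corners. Give all of them weight ρ.

The open balls of radius 4ρ around these points lie inside the blocks, so Φ ⊂ S(4). Hence L* ≥ 4 if H has an independent set of size k.

### 4.3. Recovering an independent set

Conversely, suppose that L* > 4h(ρ). Then there is a solution of value 4α for some α with h(ρ) < α ≤ 1. Put τ = 4ρ(1−α). The definition of h gives

τ < 1/2 and 4α − 2τ > 2. (7)

We first show that every facility x is within distance τ of Φ. Round each coordinate of x that is within τ of an integer to that integer, and leave any other coordinate unchanged. Suppose that the resulting point lies in a block. Since τ < 1/2, the point x lies in the concentric open square of side λ − 2τ. This square is covered by the open balls of radius 4αρ around the demand points of the block, a contradiction. So the rounded point is in Φ.

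If a facility is within τ of an isolated point of Φ, assign it to that site. By (7), two such facilities receive distinct, nonadjacent sites. When λ = 4 all points of Φ are isolated, and we are done.

Let λ ≥ 8, and consider a hub centered at the origin. Apply to both coordinates the map

π(t) = 2⌊t/(2α) + 1/2⌋.

This map is nondecreasing and satisfies π(t+4α) = π(t) + 4. So it sends any two facilities to points at distance at least 4.

If a is an even integer, |a| ≤ λ−2 and |t−a| ≤ τ, then

|t/α − a| ≤ (1−α)(4ρ+λ−2)/α < 1,

where the last inequality is equivalent to α > h(ρ). Hence π(t) = a.

The hub is a union of boxes, some of them degenerate, with even corners. By monotonicity, π sends each facility within τ of the hub to a site of the hub, and we assign the facility to that site. For a facility near the first point of one of the four rays, π returns the site already assigned. These four points are the only sites outside the hub that are adjacent to it.

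All k assigned sites are therefore distinct and pairwise nonadjacent, which completes the reduction.

**Theorem 4.1.** *Fix ρ > 0. It is NP-hard to approximate the rectilinear maximin k-obnoxious facility problem with any fixed ratio larger than h(ρ). This holds even if S is a square, all weights equal ρ, and k is written in unary. For ρ ≤ 1/2 we have h(ρ) = (1+4ρ)/(2+4ρ), which matches Theorem 3.1. For ρ > 1/2 we have h(ρ) < 1 − 1/(12ρ+3), and in particular h(1) = 10/11.*

### 4.4. The packing problem

Take ρ = 1/2 in the construction. The demand points are then the centers of blocks, and they are integer points. Choose S to be an axis-parallel square with half-integer corners that contains every point within distance 2 of Φ. Fix a small rational η > 0. Obtain Π from S by removing an open square of side 2η around each demand point in S.

If H has an independent set of size k, then Π holds k squares of side 4 − 2η, centered at its sites.

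Conversely, the centers of k squares of side L packed in Π form a solution of value at least L to the location problem. So L ≤ 4h(1/2) = 3 when H has no such set. Since η can be arbitrarily small, we obtain the following.

**Theorem 4.2.** *It is NP-hard to approximate the packing of k largest equal axis-parallel squares in a rectilinear polygon with holes with any fixed ratio larger than 3/4.*

## 5. Final comments

For two facilities in the rectilinear norm, passing from convex polygons to general polygonal sets costs nothing [18]. For many facilities it removes the whole benefit of the weights. Take the layout with λ = 4, let S be a union of tiny squares around the sites, and use one remote demand point. Then L* is at least 4 or at most slightly more than 2, according to whether H has an independent set of size k. So for such disconnected sets S, every ratio above 1/2 is NP-hard, whatever the value of ρ.

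The same sites, scaled by 1/4, show that the rectilinear case of Theorem 2.1 is tight for every δ < 1/4. An algorithm guaranteeing a separation larger than 1/2 + 2δ would compute a maximum independent set of H.

Two thresholds remain undetermined. The first is the rectilinear threshold for ρ > 1/2. In that range our layout needs free segments whose length is proportional to ρ, and facilities can slide along them. The algorithm makes no use of this freedom, and the reduction loses by it. The second is the Euclidean threshold, where the result of [6] suggests that pushing in a single direction is not optimal.

## References

[1] M. Abrahamsen, J. Stade, Hardness of packing, covering and partitioning simple polygons with unit squares, arXiv:2404.09835, 2024.

[2] S. Abravaya, M. Segal, Maximizing the number of obnoxious facilities to locate within a bounded region, Comput. Oper. Res. 37 (2010) 163–171.

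[3] P.K. Agarwal, M. van Kreveld, S. Suri, Label placement by maximum independent set in rectangles, Comput. Geom. 11 (1998) 209–218.

[4] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, second ed., Springer, Berlin, 2006.

[5] C. Baur, S.P. Fekete, Approximation of geometric dispersion problems, Algorithmica 30 (2001) 451–470.

[6] M. Benkert, J. Gudmundsson, C. Knauer, R. van Oostrum, A. Wolff, A polynomial-time approximation algorithm for a geometric dispersion problem, Internat. J. Comput. Geom. Appl. 19 (2009) 267–288.

[7] T. Biedl, A. Lubiw, A.M. Naredla, P.D. Ralbovsky, G. Stroud, Distant representatives for rectangles in the plane, Proceedings of ESA 2021, arXiv:2108.07751.

[8] D. Bienstock, N. Ozbay, Tree-width and the Sherali–Adams operator, Discrete Optim. 1 (2004) 13–21.

[9] B.N. Clark, C.J. Colbourn, D.S. Johnson, Unit disk graphs, Discrete Math. 86 (1990) 165–177.

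[10] R.J. Fowler, M.S. Paterson, S.L. Tanimoto, Optimal packing and covering in the plane are NP-complete, Inform. Process. Lett. 12 (1981) 133–137.

[11] M.R. Garey, D.S. Johnson, The rectilinear Steiner tree problem is NP-complete, SIAM J. Appl. Math. 32 (1977) 826–834.

[12] D.S. Hochbaum, W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. Assoc. Comput. Mach. 32 (1985) 130–136.

[13] M.J. Katz, K. Kedem, M. Segal, Improved algorithms for placing undesirable facilities, Comput. Oper. Res. 29 (2002) 1859–1872.

[14] R.K. Martin, R.L. Rardin, B.A. Campbell, Polyhedral characterization of discrete dynamic programming, Oper. Res. 38 (1990) 127–138.

[15] M. Pilipczuk, E.J. van Leeuwen, A. Wiese, Approximation and parameterized algorithms for geometric independent set with shrinking, arXiv:1611.06501, 2016.

[16] R. Tamassia, I.G. Tollis, Planar grid embedding in linear time, IEEE Trans. Circuits Systems 36 (1989) 1230–1234.

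[17] A. Tamir, Obnoxious facility location on graphs, SIAM J. Discrete Math. 4 (1991) 550–567.

[18] A. Tamir, Locating two obnoxious facilities using the weighted maximin criterion, Oper. Res. Lett. 34 (2006) 97–105.

[19] A near linear EPTAS for square packing in polygonal domains, preprint, arXiv:2612.49140.
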